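# A Dense Set of Limit Laws for the Permutation Importance Measure of Depth-Limited Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Forest Permutation Importance Measure (RFPIM) is often treated as normally distributed. Föge, Schmid, Ditzhaus and Pauly justified this for bounded additive models with Sufficient Impurity Decrease constant $\lambda$ and CART trees of a prescribed logarithmic depth. They require the number of trees $M_n$ times the out-of-bag size $\gamma_n$ to stay below a power $n^{\phi(\lambda)}$.

We show that, for the same models and the same depth, a restriction of this kind is unavoidable. Fix any subsampling fraction, such as $0.632$, and any distribution with mean zero and variance one. For all small $\lambda$ we construct a model with one feature in which the standardized RFPIM converges to a law as close to that distribution as we wish. We also locate the point where normality is lost. For $\delta>0$, small $\lambda$ and $\gamma_n\ge n^{(1+\delta)\phi(\lambda)}$, forests without feature subsampling have a normal limit if $M_n\gamma_n\le n^{(2-\delta)\phi(\lambda)}$. If $M_n\gamma_n\ge n^{(2+\delta)\phi(\lambda)}$, normality can fail under every centering and scaling.

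## 1. Introduction

Random Forests [2] are used to rank features as well as to predict. For their predictions, consistency [5, 14] and asymptotic normality [11, 17] are known under various conditions. There are negative results too. Honest trees converge slowly in additive models [15], and forests with fixed node sizes can be inconsistent even with one feature [4].

The usual ranking tool is the RFPIM, the increase in out-of-bag (OOB) error caused by permuting one feature. Its population version was studied in [8] and its consistency in [1, 12]. Ishwaran and Lu [9] proposed confidence intervals that rely on its approximate normality.

Föge, Schmid, Ditzhaus and Pauly [7] gave the first Central Limit Theorem for the RFPIM. It covers bounded additive models with Sufficient Impurity Decrease (SID) and requires $M_n\gamma_n\ll n^{\phi(\lambda)}$, up to logarithms, where $\phi(\lambda)<1$. This excludes the usual subsample sizes. In their simulations, however, the standardized RFPIM of an additive model looks normal with a third of the data out of bag. One might therefore expect that larger OOB samples change only the centering and the variance.

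We show that they can also change the shape of the limit, almost arbitrarily. Under the model assumptions and the tree depth of [7], the limit laws of the standardized RFPIM are dense among all standardized distributions, as the model and $\lambda$ vary. This holds for every positive subsampling fraction and already with one feature. In particular, a nominal 95% interval with the exact standard error can have asymptotic coverage below 74%. In the other direction, we double the exponent in the condition of [7] when $\gamma_n\ge n^{\phi(\lambda)}$ and $\lambda$ is small. Our examples show that the factor two is optimal as $\lambda\to0$.

The closest precursor of the mechanism is due to Bühlmann and Yu [3], who found that bagging one unstable decision produces a limit of the form $\Phi(cN)$ with $N$ Gaussian. Our main step is to make CART take many unstable decisions, remember all of them, and convert them into an arbitrarily prescribed loss of depth.

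Section 2 fixes the notation. Section 3 describes CART as a walk in the plane. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Mathematical framework

We observe $n$ independent copies $\mathbf Z_i=(\mathbf X_i,Y_i)$ from the model
$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\sum_{l=1}^p m_l(x^{(l)}).$$
Here $p$ is fixed, $\mathbf X$ is uniform on $[0,1]^p$, and $\varepsilon$ is independent of $\mathbf X$ with mean zero and variance $\sigma^2>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^p)$.

Fix a feature $j$ and put $g(\mathbf x)=m_j(x^{(j)})-\mathbb E\,m_j(X^{(j)})$. Its theoretical importance is $I=2\|g\|^2$ [7, 8]. We assume $I>0$.

For a rectangle $A$, let $\bar m_A$ be the mean of $m$ on $A$ and let $V(A)=\int_A(m-\bar m_A)^2$. Cutting $A$ into $A_L$ and $A_R$ gains $V(A)-V(A_L)-V(A_R)$. The supremum of the gain over axis-parallel cuts is $\Gamma(A)$. For $p=1$, the gain of a cut at $b$ is written $\Delta(A,b)$.

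### 2.1. Random Forest Permutation Importance

The forest has $\widehat M$ trees. Tree $t$ has an OOB set $O_t$ of size $\gamma_n$, and its predictor $T_t$ is fitted to the other $a_n=n-\gamma_n$ observations. Given a permutation $\pi_t$ of $O_t$, let $\mathbf X_i^{\pi_t}$ be $\mathbf X_i$ with its $j$-th coordinate taken from $\mathbf X_{\pi_t(i)}$. The RFPIM is
$$I_n^{OOB}=\frac1{\widehat M}\sum_t h_t,\qquad h_t=\frac1{\gamma_n}\sum_{i\in O_t}\Big\{\big(Y_i-T_t(\mathbf X_i^{\pi_t})\big)^2-\big(Y_i-T_t(\mathbf X_i)\big)^2\Big\}.$$
Replacing $T_t$ by $m$ defines $\widetilde h_t$ and $\widetilde I_n^{OOB}$. The normalization used in [7] is
$$s_n^2=\gamma_n^2\zeta_{1,\gamma_n}/n+\zeta_{\gamma_n}/M_n.$$
Here $M_n$ is the expected number of trees, $\zeta_{\gamma_n}=\operatorname{Var}\widetilde h_t$, and $\zeta_{1,\gamma_n}$ is the variance of the conditional mean of $\widetilde h_t$ given one OOB observation.

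## 3. Greedy walks and permutation importance

Let $p=1$ and consider the rightmost branch of a tree, whose cells have the form $(x,1]$. It becomes simple after Doob's change of time between the Brownian bridge and Brownian motion [6]. Put
$$G(x)=-\int_x^1m,\qquad u=\frac{x}{1-x},\qquad H(u)=\frac{G(x)}{1-x}.$$
Then $m$ is constant on an interval exactly when $H$ is affine on its image.

Let $k_x=\mathbf 1_{(x,1]}/(1-x)$. We have $\langle k_x,k_{x'}\rangle=1+\min(u,u')$ and $\langle m,k_x\rangle=-H(u)$. For $x<b$ with images $u<v$, set $e_{x,b}=(k_x-k_b)/\sqrt{v-u}$. It follows that
$$\langle e_{x,b},e_{x',b'}\rangle=\frac{|(u,v]\cap(u',v']|}{\sqrt{(v-u)(v'-u')}},\qquad \langle m,e_{x,b}\rangle=\frac{H(v)-H(u)}{\sqrt{v-u}}.\tag{1}$$
The unit vector $e_{x,b}$ is supported on $(x,1]$, has mean zero, and is constant on both children. Hence
$$\Delta((x,1],b)=\frac{(H(v)-H(u))^2}{v-u}.\tag{2}$$

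**Definition 3.1** (Greedy walk). Take finitely many points $P=(u_P,H_P)$ with distinct abscissae. For $u_Q>u_P$, the *score* of $Q$ from $P$ is $s(P,Q)=|H_Q-H_P|/\sqrt{u_Q-u_P}$. A *greedy walk* starts at the leftmost point and repeatedly moves to a point of maximal score, until it reaches the rightmost point. A point with two maximizers is a *tie point*, and the maximizers are its *targets*.

A walk knows only its current position. Even so, its length can depend on all its earlier choices in a prescribed way. Define
$$S_0=(0,1),\qquad S_k'=S_{k-1}+(1,10^{-k}),\qquad S_k=S_{k-1}+(4,2\cdot10^{-k}).$$

**Proposition 3.2.** *Let $K\ge1$ and $D:\{0,1\}^K\to\{0,2,4,\dots\}$. There is a finite point set with the following properties.*

1. *Its leftmost point has abscissa $0$, its rightmost point is some $(u_*,0)$, and all other ordinates are positive.*
2. *Every greedy walk meets exactly $K$ tie points and is forced at all other points. The walks are thus indexed by their choices $\omega\in\{0,1\}^K$.*
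3. *Walk $\omega$ has $4K+1+D(\omega)$ moves.*
4. *On every walk, the $k$-th tie point and its targets for $\omega_k=1$ and $\omega_k=0$ lie within any prescribed distance of $S_{k-1}$, $S_k'$ and $S_k$, respectively.*

We use this point set as the graph of $H$ on $[0,u_*]$. To its right we attach an oscillating tail whose approximation error decays geometrically with depth. A tree that follows walk $\omega$ reaches the tail $D(\omega)$ levels late, and its permutation importance is smaller by a corresponding amount. Ties at the same stage are broken by almost the same statistic, so the forest effectively averages a function of only $K$ random bits.

## 4. Asymptotic results

### 4.1. Assumptions

We work in the setting of Theorem 4.3 of [7].

- **(B1)** The $\pi_t$ are independent uniform derangements, independent of the data.
- **(B2)** The regression function and the errors are bounded.
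- **(B3)** For some $\lambda\in(0,1)$, we have $\Gamma(A)\ge\lambda V(A)$ for all rectangles $A$ (SID).
- **(B4)** Each of the $\binom n{\gamma_n}$ possible OOB sets is used independently with probability $M_n/\binom n{\gamma_n}$, and $M_n\to\infty$. We condition on $\widehat M\ge1$.
- **(B5)** The trees are grown by CART, with all features as candidates, to depth $d_n=\lceil\log_2 n/(1-\log_2(1-\lambda))\rceil$. Cuts lie midway between neighbouring observations, and the first maximizer of the criterion is taken.

The use of all features is implicit in [7], whose proof rests on a bound for plain CART. For $p=1$ it is automatic. Put
$$\phi=\phi(\lambda)=\frac{-\log_2(1-\lambda)}{1-\log_2(1-\lambda)},\qquad \rho_n=n^{-\phi}\log^3n.$$
Then $(1-\lambda)^{d_n}\asymp 2^{d_n}/n\asymp n^{-\phi}$. We need two known results.

**Theorem 4.1.** *Assume (B1)–(B5).*

*(a) [10, Theorem 2.3] Let $T$ be a tree of depth $d=O(\log a)$ fitted to $a$ observations. For large $a$, with probability at least $1-1/a$,*
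$$\|T-m\|^2\le 2\operatorname{Var}(m(\mathbf X))\Big(1-\frac{\lambda}{(1+1/d)^2}\Big)^d+C\,\frac{2^dd^2\log(ap)}a .$$
*In particular, $\mathbb E\|T_t-m\|^2=O(\rho_n)$ if $a_n\asymp n$.*

*(b) [7, Theorem 4.2] If $\gamma_n\to\infty$ and $\gamma_n/\sqrt n\to0$, then $(\widetilde I_n^{OOB}-I)/s_n\xrightarrow{d}\mathcal N(0,1)$.*

### 4.2. The range of the Central Limit Theorem

The condition in [7] is $M_n\gamma_n\rho_n\to0$. It can be weakened, because the bias of the RFPIM is of second order in the error of the trees.

**Theorem 4.2.** *Assume (B1)–(B5), $\gamma_n\to\infty$, $\gamma_n/\sqrt n\to0$ and $M_n\gamma_n/n\to0$. If $M_n\rho_n\to0$ and $M_n\gamma_n\rho_n^2\to0$, then*
$$\frac{I_n^{OOB}-I}{s_n}\xrightarrow{d}\mathcal N(0,1).$$

For $\phi\le1/4$ and $\delta>0$, all the growth conditions hold when $\gamma_n\ge n^\phi$ and $M_n\gamma_n\le n^{(2-\delta)\phi}$.

### 4.3. Limit laws beyond this range

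Let $\mathcal W$ be the quadratic Wasserstein distance, that is, the $L^2$ distance between quantile functions. For a standard normal $N$, put
$$U^{(\kappa)}=\Phi\big(\sqrt{\kappa/(1-\kappa)}\,N\big)\quad(0<\kappa<1),\qquad U^{(1)}=\mathbf 1\{N>0\}.$$
The following is our main result.

**Theorem 4.3.** *Fix $\kappa\in(0,1]$, $\delta>0$, a bounded centered error law with positive variance, and a distribution $F$ with mean $0$ and variance $1$. For every sufficiently small $\lambda$ there are a bounded function $m:[0,1]\to\mathbb R$ satisfying (B3) and a distribution $F_\lambda$ with $\mathcal W(F,F_\lambda)\le\delta$, such that the following holds. Under (B1), (B4) and (B5), if*
$$a_n/n\to\kappa,\qquad \gamma_n\ge n^{(1+\delta)\phi},\qquad M_n\gamma_n\ge n^{(2+\delta)\phi},\tag{3}$$
*then*
$$\frac{I_n^{OOB}-\mathbb E I_n^{OOB}}{\sqrt{\operatorname{Var}I_n^{OOB}}}\xrightarrow{d}F_\lambda .$$
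*If $F$ is the standardized law of $U^{(\kappa)}$, one can take $F_\lambda=F$. All of this remains true if (B4) is replaced by a nonrandom number $M_n\to\infty$ of independent subsamples.*

For $\kappa<1$ and small $\lambda$, the two inequalities in (3) hold automatically for large $n$. The theorem therefore covers $a_n=\lfloor0.632n\rfloor$ with any diverging number of trees. For half-sampling the limit can be exactly uniform, and for $\kappa=1$ it can be a two-point law.

By the convergence of types theorem, no other deterministic centering and scaling gives a nondegenerate normal limit in these examples. So the exponent $2\phi$ of Theorem 4.2 is optimal to first order as $\lambda\to0$.

**Corollary 4.4.** *Fix $\kappa\in(0,1)$, $z>1$ and $\delta'>0$, and let $a_n=\lfloor\kappa n\rfloor$. There is a model satisfying (B1)–(B5) in which*
$$\limsup_{n\to\infty}\mathbb P\Big(|I_n^{OOB}-\mathbb EI_n^{OOB}|\le z\sqrt{\operatorname{Var}I_n^{OOB}}\Big)\le1-z^{-2}+\delta'.$$

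*Proof.* For $z'>z$, let $F$ have mass $1/(2z'^2)$ at each of $\pm z'$ and the rest at $0$. Then $F_\lambda([-z,z])\le1-z'^{-2}+\delta^2/(z'-z)^2$. Choose $z'$ near $z$, and then $\delta$ small. ∎

Thus these assumptions guarantee nothing beyond Chebyshev's inequality, even when the interval uses the exact standard error and targets the estimator's own mean. For $z=1.96$ we have $1-z^{-2}<0.74$.

## 5. Discussion

The simulations in [7] point to interactions as a source of non-normality. Our examples have one uniform feature, so they involve no interactions, no dependence between features and no feature subsampling. They show that additivity, boundedness and SID cannot give a Central Limit Theorem at the usual subsample sizes and the depth of [7]. A further assumption is needed.

The results have several limitations.

- The examples are step functions with infinitely many jumps and exact ties in the population criterion. They describe the worst case, and their asymptotics may require very large samples.
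- How small $\lambda$ must be depends on $F$ and $\delta$, among other things. We do not determine the exact critical exponent for a fixed $\lambda$.
- The threshold is located only for $\gamma_n\ge n^{(1+\delta)\phi}$. Smaller OOB samples combined with very many trees remain open.
- The depth limit is essential to the construction. We make no claim about fully grown trees.

## Appendix A: Proof of Theorem 4.2

In Appendices A and C we have $a=a_n\asymp n$. We write $T$ for one tree, $\nu$ for the law of $\mathbf Z$, and $\hat\nu$ for the empirical measure of the tree's subsample. Bounds for one tree hold conditionally on the OOB sets, so they pass to the forest average by Minkowski's inequality.

**Lemma A.1.** *We have*
$$\mathbb E\big(h_t-\widetilde h_t-2\langle g,T_t-m\rangle\big)^2\le \frac{C\rho_n}{\gamma_n},\qquad \mathbb E\big(\widetilde I_n^{OOB}-I\big)^2\le \frac C{M_n\gamma_n}+\frac Cn.$$

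*Proof.* Let $\mathbf X'$ be $\mathbf X$ with its $j$-th coordinate redrawn. The pair $(\mathbf X,\mathbf X')$ is exchangeable. For a fixed bounded $T$ this gives
$$\mathbb E\big[(Y-T(\mathbf X'))^2-(Y-T(\mathbf X))^2\big]=2\,\mathbb E\big[(m(\mathbf X)-m(\mathbf X'))T(\mathbf X)\big]=2\langle g,T\rangle .$$
For $T=m$ the value is $I$.

Condition on the subsample and on $\pi_t$. Then $h_t-\widetilde h_t$ is an average of $\gamma_n$ terms with mean $2\langle g,T_t-m\rangle$ and second moment at most $C\|T_t-m\|^2$. Each term shares observations with at most two others. Theorem 4.1(a) now gives the first bound.

Given the OOB sets and the derangements, each $\widetilde h_t$ has mean $I$, and $|\operatorname{Cov}(\widetilde h_t,\widetilde h_{t'})|\le C|O_t\cap O_{t'}|/\gamma_n^2$. For $t\ne t'$ the expected overlap is at most $\gamma_n^2/n$. Together with $\mathbb E\widehat M^{-1}\le C/M_n$, this gives the second bound. ∎

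**Lemma A.2.** *We have $\mathbb E|\langle g,T-m\rangle|\le C(\rho_n+n^{-1/2})$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto functions that are constant on the leaves. The coordinates are independent within each leaf, so
$$\langle g-\Pi g,m-\Pi m\rangle=\|g-\Pi g\|^2\le\|m-\Pi m\|^2\le\|T-m\|^2.$$
Leaf values are sample means, so $\hat\nu[\Pi g\,(Y-T)]=0$. Consequently
$$\langle g,T-m\rangle=-\|g-\Pi g\|^2+\hat\nu(g\varepsilon)+(\hat\nu-\nu)\varphi,$$
where $\varphi=(\Pi g-g)\varepsilon+\Pi g\,(m-T)$ and $\nu\varphi^2\le C\|T-m\|^2$.

Let $\Pi g$ and $T$ range over all pairs of functions that obey a fixed bound and are constant on the leaves of a common tree of depth $d_n$. Round the cuts to multiples of $n^{-2}$ and the values to multiples of $n^{-1}$. This yields at most $n^{C2^{d_n}}$ bounded pairs $(\varphi_0,\varphi_1)$ such that each $\varphi$ satisfies $|\varphi-\varphi_0|\le\varphi_1$ for some pair. Here $\varphi_1$ is $C/n$ plus $C$ times the indicator of at most $2^{d_n}$ slabs of width $n^{-2}$, so $\nu\varphi_1\le C/n$.

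Bernstein's inequality and a union bound give, with probability at least $1-1/n$ and for all $\varphi$ at once,
$$|(\hat\nu-\nu)\varphi|\le C\Big(\sqrt{\nu\varphi^2\cdot2^{d_n}\log n/n}+2^{d_n}\log n/n\Big)\le C(\nu\varphi^2+\rho_n).$$
Take expectations, and use Theorem 4.1(a) and $\mathbb E|\hat\nu(g\varepsilon)|\le Cn^{-1/2}$. ∎

**Proof of Theorem 4.2.** Conditioning $\widetilde h_t$ on the features and on $\pi_t$ shows that $\zeta_{\gamma_n}\ge4\sigma^2I/\gamma_n$. The two lemmas then give
$$\frac{\mathbb E|I_n^{OOB}-\widetilde I_n^{OOB}|}{s_n}\le C\Big(\sqrt{M_n\rho_n}+\sqrt{M_n\gamma_n}\,\rho_n+\sqrt{M_n\gamma_n/n}\Big)\to0 .$$
The claim follows from Theorem 4.1(b). ∎

## Appendix B: Proof of Proposition 3.2

**The skeleton.** Start with $S_0,S_1',S_1,\dots,S_K',S_K$ and $(u_*,0)$. Take $u_*$ so large that the last point has score below $10^{-K}/2$ from all the others.

Place the origin at $S_{k-1}$ and measure heights in units of $10^{-k}$. Then $S_k'=(1,1)$, $S_k=(4,2)$ and $S_{k+1}'=(5,2.1)$. All later $S$-points have abscissa at least $8$ and height in $[2.2,20/9)$.

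It follows that $S_{k-1}$ is a tie point with targets $S_k'$ and $S_k$. The only move from $S_k'$ is to $S_k$, because $1/\sqrt3>\max\{1.1/2,\ 11/(9\sqrt7)\}$.

This walk makes $K$ choices but forgets them. To keep them apart, we split $S_1',S_1,\dots,S_K',S_K$ in this order, giving each predecessor its own copy.

**Splitting a point.** Let $Q=(v,y)$ be the next point to be split, and let $P_1,\dots,P_r$ be the points from which a greedy move leads to $Q$. They all lie below $Q$. Let $2z_i$ be the slope of the segment $P_iQ$. Assume for now that the $z_i$ are distinct.

For small $h>0$, replace $Q$ by *entry points*
$$Q_i=\big(v-2hz_i,\ y+h(c-z_i^2)\big)$$
and by *exit points*, defined as follows.

- If $Q=S_k'$, each $Q_i$ has one exit point, at horizontal distance $h^3$ to its right and at height $y$.
- If $Q=S_k$ with $k<K$, the exit point has the same abscissa as in the previous case. Its height is chosen so that $S_{k+1}'$ and $S_{k+1}$ have equal scores. This equation is linear in the height, with nonzero coefficient, and its solution is $y+O(h)$.
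- If $Q=S_K$, each $Q_i$ is followed by $2D_i+1$ exit points with horizontal spacing $h^3$ and heights $y,y+h,y,\dots,y$. The integers $D_i\ge0$ are fixed below.

Choose the constant $c$ so that all exit points lie at least $h$ below all entry points. We now check the moves for small $h$.

*Moves from $P_i$.* Taylor expansion gives
$$s(P_i,Q_l)=s(P_i,Q)+\frac{h\,\{c+z_i^2-(z_l-z_i)^2\}}{\sqrt{v-u_{P_i}}}+O(h^2).$$
So $Q_i$ beats the other entry points by a margin of order $h$. Each exit point scores less than its own entry point.

If $P_i$ was a tie point, shift its height by $O(h)$ to restore the tie, with $Q_i$ in place of $Q$. This changes the margins just found by only $O(h^2)$. It breaks no other tie, because $P_i$ is the starting point or an earlier exit point, and such points are never targets of ties.

*Moves from $Q_i$.* The first exit point of $Q_i$ has score at least $h^{-1/2}$ and beats the other exit points of $Q_i$. All remaining scores are bounded. The same argument forces the walk through the exit points one by one.

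*Moves from the last exit point of $Q_i$.* Other new points are at horizontal distance of order $h$ and vertical distance $O(h)$, so their scores tend to $0$. The scores of old points tend to their scores from $Q$. The walk therefore continues as it did from $Q$, including the tie if there was one.

*Other moves.* Every other move won by a positive margin, and the scores have changed by $O(h)$. These moves are unchanged.

**The slopes are distinct.** A tie point $P$ with score $s$ is the vertex of the parabola $u=u_P+(H-H_P)^2/s^2$, which passes through both targets. At a target, $du/dH$ equals $2$ divided by the slope of the segment from $P$. A quadratic is determined by two values and the derivative at one of them. Hence distinct tie points with the same two targets have distinct slopes to either target. This settles the case $Q=S_k'$.

For $Q=S_k$, the slopes from the tie points were distinct before $S_k'$ was split, and they remain so if that step used a small enough $h$. They are close to $10^{-k}/2$. The other predecessors are the exit points of $S_k'$. These have a common height and distinct abscissae, so their slopes are distinct, and they are close to $10^{-k}/3$.

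**Counting moves.** When $S_K$ is split, its predecessors correspond one-to-one to the vectors $\omega$. Walk $\omega$ then has $2K+2|\omega|+2D_\omega+1$ moves, where $|\omega|=\sum_k\omega_k$. Take $2D_\omega=D(\omega)+2(K-|\omega|)$. Properties 1 and 4 hold because all perturbations can be made arbitrarily small. ∎

## Appendix C: Proof of Theorem 4.3

Let $U_1,U_2,\dots$ be independent copies of $U^{(\kappa)}$. For $f:\{0,1\}^K\to\mathbb R$, put
$$\bar f(U)=\sum_\omega f(\omega)\prod_{k=1}^KU_k^{\omega_k}(1-U_k)^{1-\omega_k}.$$
The first lemma uses the classical limit theory of symmetric statistics; compare [13].

**Lemma C.1.** *There are $K$ and $f:\{0,1\}^K\to\mathbb N_0$ such that the standardized law of $-\bar f(U)$ is within $\mathcal W$-distance $\delta/2$ of $F$.*

*Proof.* Let $y_k=(U_k-\mathbb EU_k)/\sqrt{K\operatorname{Var}U_k}$ and $p_l=\sum_{k\le K}y_k^l$. As $K\to\infty$, $p_1$ converges to $N$ in law and in all moments. Also $p_2\to1$, and $p_l\to0$ for $l\ge3$, in every $L^r$ with $r<\infty$.

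By Newton's identities, the $l$-th elementary symmetric polynomial of the $y_k$ equals a fixed polynomial of exact degree $l$ in $p_1$, up to an error that vanishes in $L^2$. So the law of every polynomial in $N$ is a $\mathcal W$-limit of laws of multilinear polynomials in the $U_k$. Polynomials in $N$ approximate $F^{-1}(\Phi(N))$ in $L^2$.

Every multilinear polynomial has the form $-\bar f(U)$. Approximate $f$ by a rational-valued function. A positive rescaling and a shift make it $\mathbb N_0$-valued and do not change the standardized law. ∎

### The regression function

**The profile.** For $\eta\in(0,1/10)$ and $B\in\mathbb N$, put
$$w=\eta^2/2,\qquad\beta=w/(2B),\qquad\theta=(1+\eta)\sqrt\beta\le\eta,\qquad L=2B+2.$$
Let $\Psi:[0,1]\to[0,1]$ be the linear interpolant of two groups of points:

- *teeth:* $(i\beta,\ \theta\,\mathbf 1\{i\text{ odd}\})$ for $0\le i\le2B$;
- *a spike:* $(1-2w,0)$, $(1-w,1)$ and $(1,0)$.

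Then $\Lambda:=\int(\Psi')^2=2B(1+\eta)^2+2/w$. Choose $\eta$ small and then $B$ large, so that
$$\frac{\Lambda}{L(1-3\eta)}<1+\frac\delta2.\tag{4}$$

**The head.** Apply Proposition 3.2 with $D=Lf$, and let $H$ interpolate the points linearly. This defines $G$ on $[0,x_*]$, where $x_*=u_*/(1+u_*)$. Multiply $H$ by a positive constant so that $G'=-1/w$ on the last piece. The greedy walks are unaffected.

**The tail.** Put
$$q=1-\frac{\lambda\Lambda}{1-3\eta},\qquad x_k=1-(1-x_*)q^k,\qquad\ell_k=x_{k+1}-x_k.$$
On *block* $k$, the interval $[x_k,x_{k+1})$ with $k\ge0$, let $G(x)=\ell_k\Psi((x-x_k)/\ell_k)$. On the tail we have
$$0\le \frac{G(x)}{1-x}\le\frac{1-q}q,\qquad\int_{x_k}^1(G')^2=\frac{(1-3\eta)\ell_k}\lambda.\tag{5}$$

Finally let $m=\tau G'$, with $\tau>0$ to be chosen. The break points of $G$ are called *knots*, and the intervals between consecutive knots are called *pieces*. Neither the head nor $\sup|G'|$ depends on $\lambda$.

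We have $q^{d_n/L}\asymp n^{-\alpha}$, where $\alpha=\phi\log q/(L\log(1-\lambda))$. By (4), for small $\lambda$,
$$\alpha<(1+\delta/2)\phi<1/2.\tag{6}$$

Rescaling $m$ affects neither (B3) nor the population cuts, so we take $\tau=1$ in the next two proofs. For $A=(x,y]$ and $S(b)=\int_x^b(m-\bar m_A)$, we use
$$\Delta(A,b)=\frac{S(b)^2|A|}{(b-x)(y-b)}=\frac{(G(b)-G(x))^2}{b-x}+\frac{(G(y)-G(b))^2}{y-b}-\frac{(G(y)-G(x))^2}{y-x}.\tag{7}$$

**Lemma C.2.** *For all small $\lambda$, the function $m$ satisfies (B3).*

*Proof.* Constants in this proof do not depend on $\lambda$. By (7), $S(b)^2\le\Gamma(A)\min\{|A|/4,\ b-x,\ y-b\}$. For an interval $J\subset A$ this gives
$$|J|(\bar m_J-\bar m_A)^2\le\begin{cases}\Gamma(A)&\text{if $J$ shares an endpoint with $A$,}\\ \Gamma(A)|A|/|J|&\text{always.}\end{cases}\tag{8}$$
Let $A'=A\cap(0,x_*]$ and $A''=A\cap(x_*,1]$. Each piece of $A'$ either shares an endpoint with $A$ or is a whole piece of the head. So there is a constant $C_0$ with
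$$\int_{A'}(m-\bar m_A)^2\le C_0\Gamma(A),\qquad V(A)\le(C_0+1)\Gamma(A)+V(A'').\tag{9}$$
This settles the case $y\le x_*$. Now let $y>x_*$.

*Case 1: $x\ge x_*-w\ell_0$.* For small $\lambda$, $G$ agrees on $A$ with the tail extended by a block $k=-1$, because the last head piece has slope $-1/w$. We work with this extension and let $x$ lie in block $k\ge-1$.

Suppose $|A|<\ell_k/\eta$. For $q$ near $1$, $A$ meets at most $2/\eta+2$ blocks, each of length at least $\ell_k/2$. Summing (8) over its pieces gives $V(A)\le C\Gamma(A)$.

Suppose instead $|A|\ge\ell_k/\eta$. The term subtracted in (7) is then at most $\eta\ell_k$. There are two possibilities.

- If $G(x)>\eta\ell_k$, then $x$ lies on the spike. The cut $b=x_{k+1}$ makes the first term in (7) at least $\eta^2\ell_k/(2w)=\ell_k$.
- Otherwise let $b$ be the next top of a spike. Then $b-x\le\ell_k$ and $G(b)\ge q\ell_k$, so the first term is at least $(q-\eta)^2\ell_k$.

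For $q$ near $1$ we obtain $\Gamma(A)\ge(1-3\eta)\ell_k$. By (5), this is at least $\lambda V(A)$.

*Case 2: $x<x_*-w\ell_0$.* Fix $x^\circ$ slightly to the left of the last head piece, so that $\bar m_{(x,x_*]}\le-1/(2w)$ whenever $x^\circ\le x<x_*$.

If $x<x^\circ$, then (9) gives $C_0\Gamma(A)\ge V((x^\circ,x_*])>0$, while $V(A)\le C$. This suffices for small $\lambda$.

If $x\ge x^\circ$, note that $\bar m_{A''}=G(y)/|A''|\ge0$. Cutting at $x_*$ shows that
$$\Gamma(A)\ge\frac{\min(|A'|,|A''|)}{8w^2}.$$
If the minimum is $|A''|$, then $V(A'')\le C\Gamma(A)$. Otherwise $\Gamma(A)\ge\ell_0/(8w)\ge2\ell_0$, and (5) gives $V(A'')\le\Gamma(A)/(2\lambda)$. In both cases (9) completes the proof. ∎

### The population tree

A *population tree* cuts each cell with $V>0$ at a maximizer of $\Delta$ and leaves the other cells alone. In change-point analysis it is known that such criteria peak at jumps [16]. Part (b) below is the form of this fact that we need.

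**Lemma C.3.** *Let $\lambda$ be small.*

*(a) The rightmost branch of a population tree follows one of the walks $\omega$ and reaches the cell $(x_*,1]$ at depth $4K+1+Lf(\omega)$. The subtree below this cell is unique. Let $r(i)$ be the sum of $V$ over its leaves after $i$ further levels. Then $r(i)>0$ and $r(i+L)=q\,r(i)$.*

*(b) There is $c>0$ with the following property. Let $A$ be a cell with $V(A)>0$ on this branch or in this subtree. Let its left endpoint lie in block $k$, with $k=0$ for the head. If the endpoints of an interval $\hat A$ are within $cq^k$ of those of $A$, then*
$$\Delta(\hat A,b)\le\Delta(\hat A,b^*)-c|b-b^*|\quad\text{for all }b\in\hat A,\tag{10}$$
*where $b^*$ is a maximizer of $\Delta(A,\cdot)$ nearest to $b$.*

*Proof.* Let $b^*$ maximize $\Delta(A,\cdot)$ on $A=(x,y]$. By (7),
$$|S(b)|\le\sqrt{\Gamma(A)(b-x)(y-b)/|A|},$$
with equality at $b^*$. The right side is strictly concave, and $|S|$ is locally affine on each side of $b^*$. So $|S|$ cannot be tangent to the right side from either direction. Hence $\Delta(A,\cdot)$ has a positive left derivative and a negative right derivative at $b^*$. In particular, $b^*$ is a knot.

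(a) By (5), for $q$ near $1$ the ordinates $H$ on the tail are nonnegative and smaller than those of all head points other than $(u_*,0)$. From these head points, every tail point therefore scores less than $(u_*,0)$. The first claim follows from (2) and Proposition 3.2.

Next let $A=(x,1]$ with $x$ in block $k$, and measure in units of $\ell_k$ from $x_k$. In the last expression of (7), the second term is at most $(1-q)/q$ and the third does not depend on $b$. The first term behaves as follows.

| Position of $x$ | Best knot | Value there | Bound at all other knots |
|---|---|---|---|
| $i\beta$ with $i<2B$ | $(i+1)\beta$ | $(1+\eta)^2$ | $1/(1-\eta^2)$ |
| $w$ | $1-w$ | $1/(1-2w)$ | $1/(1-w)$ |
| $1-w$ | $1$ | $1/w$ | $1/(w+q\beta)$ |

In the first row, tops of spikes are at distance at least $1-\eta^2$, and the remaining knots give at most $\theta^2/(2\beta)<1$. The other rows use only that heights lie in $[0,1]$ and that the knot $1-2w$ has height $0$.

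The margins stay positive as $q\to1$, so the listed knots are the unique maximizers for small $\lambda$. On each left child $m$ is constant, except on $(w,1-w]$, which is cut at its only knot on the next level. After $L$ levels the block is fully resolved. The map $x\mapsto1-q(1-x)$ preserves $m$ on the tail and multiplies $V$ and $\Delta$ by $q$. Hence $r(i+L)=qr(i)$.

(b) Fix $A$. Away from knots,
$$\partial_b\Delta(\hat A,b)=(m(b)-\bar m_{\hat A_R})^2-(m(b)-\bar m_{\hat A_L})^2.$$
On each side of $b^*$ this is continuous in $b$ and in the endpoints of $\hat A$. That proves (10) near the maximizers. Away from them, $\Delta(A,\cdot)$ stays below its maximum by a positive amount, and (10) follows from uniform continuity.

Finally, the map $x\mapsto 1-q(1-x)$ generates all the cells in question from finitely many. This gives a common slope $c$ and the tolerance $cq^k$. ∎

### The empirical tree

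From now on $\lambda$ is fixed. Put $r_n=r(d_n-4K-1)\asymp n^{-\alpha}$ and $\xi_n=\log n/\sqrt n$.

Let $\mathcal E$ be the event that $|(\hat\nu-\nu)(\varphi\mathbf 1_A)|\le\xi_n$ for all intervals $A$ and all $\varphi\in\{1,Y,g,gY\}$. Hoeffding's inequality on the grid of multiples of $1/n$ gives $\mathbb P(\mathcal E^c)=O(1/n)$.

CART maximizes
$$\hat\Delta(A,b)=\frac{\hat\nu(Y\mathbf 1_{A_L})^2}{\hat\nu(A_L)}+\frac{\hat\nu(Y\mathbf 1_{A_R})^2}{\hat\nu(A_R)}-\frac{\hat\nu(Y\mathbf 1_A)^2}{\hat\nu(A)},$$
with $0/0=0$. The map $(z_1,z_2,z_3)\mapsto z_1z_2/z_3$ is Lipschitz on the cone $|z_1|,|z_2|\le Cz_3$. Therefore $\sup|\hat\Delta-\Delta|\le C\xi_n$ on $\mathcal E$. For the same reason, $V$ and $\Delta$ are Lipschitz in the endpoints and in the cut.

For head knots $x<b$, put $\chi=\langle m,e_{x,b}\rangle e_{x,b}(X)$. The influence function of $\hat\Delta((x,1],b)$ is, before centering,
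$$\psi_{x,b}=\chi\,(2Y-2\bar m_{(x,1]}-\chi).$$
Its mean is $\Delta((x,1],b)$.

Consider a tie point $P$ at $x$, with targets $b_1$ and $b_0$ for the bits $1$ and $0$. Let $s_P>0$ be their common score for $\tau=1$. The difference
$$\psi_{x,b_1}-\psi_{x,b_0}=2\tau s_P\,\varepsilon\,(e_{x,b_1}-e_{x,b_0})(X)+O(\tau^2)\tag{11}$$
is centered. The remainder is a function of $X$ alone, so the difference has positive variance. The bound on the remainder is uniform in $\lambda$.

Let $\psi_P$ be this difference scaled to unit variance. Let $\Sigma$ be the covariance matrix of $(\psi_P)_P$, and put $\mathbf W=\sqrt a\,(\hat\nu\psi_P)_P$. For a vector $\mathbf z=(z_P)_P$, let $\omega(\mathbf z)$ be the walk that takes the bit $\mathbf 1\{z_P>0\}$ at $P$. Define $\Xi(\mathbf z)=q^{-f(\omega(\mathbf z))}$.

**Lemma C.4.** *Let $R(T)$ be the sum of $V$ over the leaves of $T$. Then $R(T)/r_n-\Xi(\mathbf W)\to0$ in $L^2$.*

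*Proof.* *Step 1: the tree follows a population tree.* Work on $\mathcal E$. Suppose an empirical cell $\hat A$ is within the tolerance of Lemma C.3(b). Its cut $\hat b$ satisfies $\hat\Delta(\hat A,\hat b)\ge\hat\Delta(\hat A,b^*)$, so (10) gives $|\hat b-b^*|\le C\xi_n$.

This bound does not involve the errors in the endpoints, so errors do not accumulate. By (6), $\xi_n=o(q^{d_n/L})$. By induction over the levels, for large $n$ the tree reproduces the branch and subtree of Lemma C.3 for some walk $\omega$, with all cuts correct up to $C\xi_n$.

*Step 2: the value of $R(T)$.* The population subtree has $O(\log n)$ leaves. Where $m$ is constant on a population leaf, the matching empirical cell has $V\le C\xi_n$, and further cuts only lower the total. So the subtree contributes
$$r(d_n-4K-1-Lf(\omega))+O(\xi_n\log n)=r_n\big(q^{-f(\omega)}+o(1)\big).$$

All other cells lie in $(0,x_*+C\xi_n]$. There (9) gives $\Gamma(A)\ge V(A)/(C_0+1)$, and at each level only boundedly many cells contain a knot. Once the walk has ended, the sum $v_l$ of $V$ over these cells at level $l$ thus satisfies
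$$v_{l+1}\le\frac{C_0}{C_0+1}v_l+C\xi_n.$$
For small $\lambda$ we have $C_0/(C_0+1)<q^{1/L}$, so $v_{d_n}=o(r_n)$. Hence $R(T)/r_n=q^{-f(\omega)}+o(1)$ uniformly on $\mathcal E$.

*Step 3: which walk is taken.* Let $\mathbb D(x,b)=\sqrt a\,(\hat\Delta-\Delta)((x,1],b)$. Fix head knots $x<b$. By Donsker's theorem and the delta method,
$$\mathbb D(x',b')=\sqrt a\,(\hat\nu-\nu)\psi_{x,b}+o_P(1)$$
uniformly over $|x'-x|+|b'-b|\le C\xi_n$.

For a cell $\hat A=(\hat x,1]$ on the walk, (10) now gives
$$c\sqrt a\,|\hat b-b^*|\le\mathbb D(\hat x,\hat b)-\mathbb D(\hat x,b^*)=o_P(1).$$
So all cuts on the walk are correct up to $o_P(n^{-1/2})$. If the tree takes bit $1$ at a tie point, then the exact tie and the Lipschitz property of $\Delta$ yield
$$0\le\sqrt a\,\{\hat\Delta(\hat A,\hat b)-\hat\Delta(\hat A,b_0)\}=\sqrt a\,\hat\nu(\psi_{x,b_1}-\psi_{x,b_0})+o_P(1).$$
For bit $0$ the same argument gives the opposite sign. Each coordinate of $\mathbf W$ is asymptotically standard normal, so $\mathbb P(\omega=\omega(\mathbf W))\to1$.

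Finally, $\Xi$ is bounded, and $\mathcal E^c$ contributes $O(n^{-1/2}/r_n)=o(1)$ to the $L^2$ norm. ∎

The remainder bound behind Lemma A.2 has order $\rho_n$, which is too coarse here, because most cuts of the tree fit only noise. In one dimension we can show that these cuts are harmless.

**Lemma C.5.** *We have $\langle g,T-m\rangle=-R(T)+O(\xi_n\log n)$ in $L^2$.*

*Proof.* List the subsample in order of increasing $X$. Condition on the resulting sequence of errors and on the sequence of pieces that contain the points. This fixes the ordered responses, and hence all fitted values. Within each piece, the points are still uniform order statistics. Since cuts are midpoints, $T(x)$ is the fitted value of the observation nearest to $x$.

Let a piece $J$ contain $N_J$ points, which divide it into spacings $\sigma_0,\dots,\sigma_{N_J}$. Let $c_i$ be the average of the fitted values at the two ends of spacing $i$, using the value $0$ at the endpoints of $J$. Then
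$$\int_JT=\sum_ic_i\sigma_i+O(\sigma_0+\sigma_{N_J}),\qquad\sum_ic_i=a\,\hat\nu(T\mathbf 1_J).$$

The conditional mean of $\sum_ic_i\sigma_i$ is $|J|\sum_ic_i/(N_J+1)$. It differs from $\hat\nu(T\mathbf 1_J)$ by at most $C\big||J|-(N_J+1)/a\big|$. The conditional variance of the sum, and the conditional second moment of each spacing, are at most $C|J|^2/(N_J+1)$. Moreover $\mathbb E(N_J+1)^{-1}\le1/(a|J|)$. For $|J|\ge1/a$ it follows that
$$\mathbb E\Big(\int_JT-\hat\nu(T\mathbf 1_J)\Big)^2\le \frac{C|J|}a.$$
For $|J|<1/a$, each of the two terms satisfies this bound separately.

The function $g$ is constant on pieces, and $\sum_J\sqrt{|J|}<\infty$. Hence $\langle g,T\rangle=\hat\nu(gT)+O(n^{-1/2})$ in $L^2$.

Next, summing over the leaves,
$$\hat\nu(gT)=\hat\nu(gY)-\sum_A\hat V(A),\qquad\hat V(A)=\hat\nu(gY\mathbf 1_A)-\frac{\hat\nu(g\mathbf 1_A)\,\hat\nu(Y\mathbf 1_A)}{\hat\nu(A)}.$$
Here $\hat\nu(gY)=\langle g,m\rangle+O(n^{-1/2})$ in $L^2$. Both $\hat V(A)$ and $V(A)$ vanish when $m$ is constant on $A$.

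Only $O(\log n)$ of the other leaves meet $(0,1-1/n]$, and on $\mathcal E$ each has $|\hat V(A)-V(A)|\le C\xi_n$. On $\mathcal E$, the leaves inside $(1-1/n,1]$ contribute $O(\xi_n)$ in total. On $\mathcal E^c$ both sums are bounded. ∎

### Proof of Theorem 4.3

*Step 1: reduction to $\Xi$.* By (3) and (6), the quantities $\sqrt{\rho_n/\gamma_n}$, $(M_n\gamma_n)^{-1/2}$ and $\xi_n\log n$ are all $o(r_n)$. Lemma C.2 allows us to apply Lemma A.1. Together with Lemmas C.4 and C.5, it gives
$$\frac{I-I_n^{OOB}}{2r_n}=\frac1{\widehat M}\sum_t\Xi(\mathbf W_t)+o(1)\quad\text{in }L^2,\tag{12}$$
where $\mathbf W_t$ is the vector $\mathbf W$ of tree $t$.

*Step 2: averaging over trees.* Let $\mathbf W_0=n^{-1/2}\sum_{i\le n}(\psi_P(\mathbf Z_i))_P$, and let $\mathbf N,\mathbf N_1,\mathbf N_2$ be independent $\mathcal N(0,\Sigma)$ vectors. Two distinct trees chosen at random share $\kappa^2n+o_P(n)$ training observations. The multivariate Central Limit Theorem therefore gives
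$$(\mathbf W_0,\mathbf W_1,\mathbf W_2)\xrightarrow{d}\big(\mathbf N,\ \sqrt\kappa\,\mathbf N+\sqrt{1-\kappa}\,\mathbf N_1,\ \sqrt\kappa\,\mathbf N+\sqrt{1-\kappa}\,\mathbf N_2\big).$$

Put $\bar\Xi(\mathbf z)=\mathbb E\,\Xi(\sqrt\kappa\,\mathbf z+\sqrt{1-\kappa}\,\mathbf N_1)$. Both $\Xi$ and $\bar\Xi$ are bounded and continuous almost everywhere under $\mathcal N(0,\Sigma)$. Hence
$$\mathbb E\Big(\frac1{\widehat M}\sum_t\Xi(\mathbf W_t)-\bar\Xi(\mathbf W_0)\Big)^2\le\frac C{M_n}+\Big|\mathbb E\prod_{t=1}^2\big\{\Xi(\mathbf W_t)-\bar\Xi(\mathbf W_0)\big\}\Big|\to0,$$
because in the limit the two factors are conditionally independent and centered given $\mathbf N$. This step and Lemma A.1 hold equally for $M_n$ independent subsamples.

So the left side of (12) converges to $\bar\Xi(\mathbf N)$ in law, together with its mean and variance. If $\bar\Xi(\mathbf N)$ is not constant, the standardized RFPIM converges to the standardized law $F_\lambda$ of $-\bar\Xi(\mathbf N)$.

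*Step 3: choice of the parameters.* Let $\Sigma_0$ have entry $1$ for two tie points of the same stage $k$, and entry $0$ otherwise. On the skeleton, (1) shows that the $K$ functions $e_{x,b_1}-e_{x,b_0}$ are orthonormal. By (11) and property 4 of Proposition 3.2, $\Sigma$ is as close to $\Sigma_0$ as we wish, uniformly in $\lambda$, once the point set is close to the skeleton and $\tau$ is small.

Write $\mathbf N=\Sigma^{1/2}\mathbf G$ and $\mathbf N_1=\Sigma^{1/2}\mathbf G_1$ with independent standard Gaussian vectors. As $q\to1$, we have $(q^{-f}-1)/(1-q)\to f$. As $\Sigma\to\Sigma_0$, the signs of all coordinates converge almost surely. By dominated convergence,
$$\frac{\bar\Xi(\mathbf N)-1}{1-q}\longrightarrow\mathbb E\Big[f\Big(\omega\big(\Sigma_0^{1/2}(\sqrt\kappa\,\mathbf G+\sqrt{1-\kappa}\,\mathbf G_1)\big)\Big)\,\Big|\,\mathbf G\Big]\quad\text{in }L^2.$$

Given $\mathbf G$, the $K$ bits on the right are independent, and their success probabilities are independent copies of $U^{(\kappa)}$. The right side thus has the law of $\bar f(U)$. Standardization is $L^2$-continuous at nonconstant variables.

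We therefore choose, in this order, $(\eta,B)$ by (4), $(K,f)$ by Lemma C.1, the point set, $\tau$, and finally the upper bound on $\lambda$. Then $\bar\Xi(\mathbf N)$ is not constant and $\mathcal W(F,F_\lambda)\le\delta$.

For the exact statement, take $K=1$ and $f(\omega)=\omega_1$. There is a single tie point, and $\bar\Xi(\mathbf N)=1+(q^{-1}-1)U^{(\kappa)}$. Since $U^{(\kappa)}$ is symmetric about $1/2$, $F_\lambda$ is its standardized law. ∎
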